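# Optimal Regret for Load Balancing in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with global costs, a learner repeatedly splits a job among $N$ machines before seeing their loads, and its makespan is compared with that of the best fixed split in hindsight. Logarithmic regret has been known to be achievable for stochastic loads since 2010, but the optimal rates have remained open. This paper determines them up to absolute constants. Let $\tau=T/N$, where $T$ is the number of rounds. At a known final round, the minimax expected positive part of the regret is $\Theta(\sqrt{\log\tau})$. Over all rounds it is $\Theta(\tau^{1/4})$, so not knowing the horizon has a polynomial price. We also determine the trade-off between these two criteria and give matching high-probability bounds. One algorithm attains all of the upper bounds without knowing anything about the load distribution. The lower bounds hold even when the distribution is known.

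## 1 Introduction

Online learning usually evaluates a learner by the sum of its losses. Many allocation problems have no such additive objective. When work is shared among machines, the relevant cost is the *makespan*, which is the largest total load placed on any machine. Even-Dar et al. (2009) introduced *online learning with global costs* to model these problems. The learner divides each job before it sees the loads, and it competes with the best fixed division for the realized load sequence.

Even-Dar et al. (2010) studied loads drawn from a fixed distribution. This case is difficult even when the distribution is known. The allocation that is optimal for the mean loads lets the machines drift apart by order $\sqrt T$. Always using the least loaded machine keeps them together, but its regret is again of order $\sqrt T$. Even-Dar et al. (2010) gave algorithms with logarithmic regret at the final round. We know of no lower bound for general algorithms in this model, and of no guarantee below order $T^{1/3}$ that holds in all rounds simultaneously.

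In this paper, we determine the minimax regret of the stochastic makespan problem. Table 1 summarizes the rates, which rest on three contributions.

| | Known final round | Maximum over all rounds |
|---|---|---|
| Expected positive part | $\sqrt{\log\tau}$ | $\tau^{1/4}$ |
| With probability $1-\tau^{-2}$ | $\log\tau$ | $(\tau\log\tau)^{1/4}$ |

*Table 1: Minimax regret up to absolute constants, for all $N\ge2$ and all $\tau=T/N$ above an absolute constant.*

The first contribution is *corridor balancing*. This algorithm keeps the machines' totals in a corridor of prescribed width while departing as little as possible from the empirically best allocation. Its guarantees allow arbitrary correlations between machines and need no lower bound on the mean loads.

The second contribution is a set of matching lower bounds. They show that every algorithm that does not know the horizon has regret of order at least $(T/N)^{1/4}$ for infinitely many $T$. In particular, no doubling trick can make the logarithmic guarantees horizon-free.

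The third contribution is the trade-off between the two columns of Table 1. If regret of order $A\ge\tau^{1/4}$ is tolerated along the way, the best possible regret at the final round is of order $\sqrt\tau/A+\sqrt{\log\tau}$.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the algorithm and its guarantees, which Section 5 proves. Section 6 establishes the lower bounds, and Section 7 concludes.

**Notation.** The probability simplex in $\mathbb R^N$ is $\Delta^N$, and $\mathbf 1$ is the all-ones vector. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We do not optimize them. The operator $\mathbb E_t$ conditions on the learner's internal randomness and on the loads of rounds $1,\dots,t-1$. A quantity determined by this information is *predictable*.

## 2 Related Work

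We discuss work on global costs first and then the origins of the techniques that we use.

For adversarial loads, Even-Dar et al. (2009) proved a makespan regret of $O(\sqrt T\log N)$. Rakhlin et al. (2011) improved this to $O(\sqrt{T\log N})$ non-constructively. Liu et al. (2020) and Kwon (2021) gave approachability algorithms that attain the improved bound.

The closest work is that of Even-Dar et al. (2010). The stochastic model is theirs, as is the idea of perturbing the optimal static allocation to cancel earlier fluctuations. Their algorithms make these corrections in phases. Corridor balancing instead applies a nonlinear correction in every round.

Competitive analysis of load balancing also considers stochastic arrivals (Molinaro, 2017; Kesselheim et al., 2026). There, the loads of a job are revealed before it is assigned, and the benchmark may assign each job differently. Those results do not apply to our model.

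Several of our tools are borrowed. A shared budget can be divided by searching for one common level at which separately computed demands add up to the budget. Ho et al. (2021) use this device for s-rectangular robust Bellman updates, and our allocation step uses it to divide the job. Our feedback function imitates the drift of a Brownian motion conditioned to stay in an interval (Knight, 1969). Lemma 4 uses the conversion from logarithmic regret to high-probability estimation error of Kakade and Tewari (2008). The martingale inequalities of Freedman (1975) and Dubins and Savage (1965) are stated in Appendix A.

## 3 Load Balancing with Stochastic Loads

This section defines the problem and decomposes the regret into three terms.

There are $N\ge2$ machines. In round $t=1,2,\dots$, the learner chooses $\alpha_t\in\Delta^N$ and then observes loads $\ell_t\in[0,1]^N$. The vectors $\ell_t$ are independent and identically distributed with mean $\mu$. Our upper bounds use only that $\mathbb E_t\ell_t=\mu$. Define
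$$
L_{t,i}=\sum_{s\le t}\ell_{s,i},\qquad y_{t,i}=\sum_{s\le t}\alpha_{s,i}\ell_{s,i},\qquad \mathrm{Reg}_t=\max_i y_{t,i}-H(L_t),
$$
where the makespan of the best fixed allocation is
$$
H(L)=\min_{\alpha\in\Delta^N}\max_i\alpha_iL_i=\Big(\sum_i\frac1{L_i}\Big)^{-1}=\min_{\beta\in\Delta^N}\sum_i\beta_i^2L_i. \tag{1}
$$
For positive $L$, both minima are attained at the vector with entries $H(L)/L_i$. If some $L_i$ is zero, then $H(L)=0$.

Throughout the paper, we write
$$
h=H(\mu)\le 1/N,\qquad b_i=h/\mu_i,\qquad \tau=T/N,\qquad \Lambda=\log(2+\tau).
$$
Thus $b\in\Delta^N$ is the optimal allocation for the mean loads, and $hT\le\tau$. We assume that all $\mu_i$ are positive. This loses nothing, since a load that is always zero can be replaced by a Bernoulli load whose mean tends to zero, and our bounds are uniform in $\mu$.

Adding and subtracting terms gives $\mathrm{Reg}_t=I_t+M_t+J_t$, where
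$$
I_t=\max_iy_{t,i}-b^\top y_t,\qquad M_t=\sum_{s\le t}\sum_i b_i(\alpha_{s,i}-b_i)\ell_{s,i},\qquad J_t=\sum_ib_i^2L_{t,i}-H(L_t). \tag{2}
$$
The *imbalance* $I_t$ measures how far apart the machines are. The *hindsight advantage* $J_t$ does not depend on the learner. Since $b_i\mu_i=h$ for all $i$, the process $M_t$ is a martingale under every algorithm. Its increments lie in $[-1,1]$, and Jensen's inequality with weights $b$ gives
$$
\mathbb E_t(M_t-M_{t-1})^2\le\sum_ib_i(\alpha_{t,i}-b_i)^2\mu_i=h\|\alpha_t-b\|_2^2. \tag{3}
$$

The learner must therefore depart from $b$ to control $I_t$, and each departure can add variance to $M_t$. The decomposition also explains our performance criteria. Always using the least loaded machine gives $I_t\le1$, and the proof of Lemma 3 shows that $\mathbb EJ_t\le C$. The mean regret of this rule is thus bounded, although its regret fluctuates on the scale $\sqrt T$. We therefore study the upper tail and the positive part of the regret.

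## 4 Corridor Balancing

In this section, we describe the algorithm and state its guarantees.

For a half-width $R\ge32$, define the *feedback function* $f_R$ and its integral $F_R$ by
$$
f_R(d)=\begin{cases}\dfrac dR\cdot\dfrac{32}{32+R-|d|}&\text{if }|d|\le R,\\[2mm] \operatorname{sign}(d)&\text{otherwise,}\end{cases}\qquad F_R(d)=\int_0^df_R(x)\,dx.
$$
The function $f_R$ is odd, continuous and nondecreasing. It is $O(1/R)$ in the middle of the corridor $[-R,R]$ and reaches $\pm1$ at its walls. The function $F_R$ is even, convex and nonnegative.

> **Algorithm 1: Corridor balancing**
>
> **Input:** a deadline $D\in\mathbb N\cup\{\infty\}$ and a width parameter $\kappa\in[1,\infty]$.
>
> In each round $t$:
>
> 1. Set $H_t=H(L_{t-1}+\mathbf 1)$ and $\beta_{t,i}=H_t/(L_{t-1,i}+1)$.
> 2. Set $\varepsilon_t=\big(1+\min\{H_t(1-t/D)^+,\sqrt{\kappa H_t}\}\big)^{-1/2}$ and $R_t=32/\varepsilon_t$.
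> 3. Find a level $u_t\in[\min_iy_{t-1,i},\max_iy_{t-1,i}]$ at which the demands $\beta_{t,i}\big(1-f_{R_t}(y_{t-1,i}-u_t)\big)$ sum to one.
> 4. If $\min_iy_{t-1,i}\ge u_t-R_t$, give each machine its demand (a *regular* round). Otherwise, give the whole job to a least loaded machine (a *greedy* round).

The total demand is continuous and nondecreasing in the level. It is at most one at the left end of the interval and at least one at the right end. Hence $u_t$ exists and can be located by bisection with $O(N)$ operations per step. The analysis treats $u_t$ as exact.

The choice of $R_t$ has a simple intuition. Holding the machines in a corridor of width $R$ adds variance of about $h/R^2$ to $M_t$ in each round. A constant width thus gives regret of about $R+\sqrt\tau/R$, which is smallest at $R=\tau^{1/4}$. If only the deadline matters, the corridor can open wide and then close, at a total variance of about $\log\tau$.

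**Theorem 1.** *For every finite $T\le D$ and every $\lambda\ge1$, Algorithm 1 satisfies the following bounds with probability at least $1-e^{-\lambda}$:*
$$
\max_{t\le T}\mathrm{Reg}_t\le C\Big(\lambda+\sqrt{\lambda\Lambda}+\sqrt\lambda\,(\tau/\kappa)^{1/4}+(\kappa\tau)^{1/4}\Big),
$$
$$
\mathrm{Reg}_T\le C\Big(\lambda+\sqrt{\lambda\Lambda}+\sqrt\lambda\,(\tau/\kappa)^{1/4}\Big)\qquad\text{if }T=D.
$$

The proof uses only that $\tau\ge hT$. The theorem therefore also holds with $\tau$ replaced by $hT$, the optimal makespan for the mean loads.

**Corollary 2.** *Let $\tau\ge1$ and $\lambda\ge1$.*

1. *With $D=T$ and $\kappa=\infty$, we have $\mathbb E\,\mathrm{Reg}_T^+\le C\sqrt\Lambda$. Moreover, $\mathrm{Reg}_T\le C(\lambda+\sqrt{\lambda\Lambda})$ with probability at least $1-e^{-\lambda}$.*
2. *With $D=\infty$ and $\kappa=1$, we have $\mathbb E\max_{t\le T}\mathrm{Reg}_t^+\le C\tau^{1/4}$.*
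3. *With $D=\infty$ and $\kappa=\lambda$, we have $\max_{t\le T}\mathrm{Reg}_t\le C((\lambda\tau)^{1/4}+\lambda)$ with probability at least $1-e^{-\lambda}$.*
4. *With $D=T$ and $\kappa=A^4/\tau$ for some $A\ge\tau^{1/4}$, we have both $\mathbb E\max_{t\le T}\mathrm{Reg}_t^+\le CA$ and $\mathbb E\,\mathrm{Reg}_T^+\le C(\sqrt\tau/A+\sqrt\Lambda)$.*

*Proof.* Substitute the parameters into Theorem 1, and use $\sqrt{\lambda\Lambda}\le\lambda+\Lambda$ and $\Lambda\le C\tau^{1/4}$ where needed. The expectations follow by integrating the tail bounds over $\lambda$. ∎

## 5 Bounding the Regret: Upper Bounds

We now bound the three terms of (2). Section 5.1 treats quantities that depend only on the loads, Section 5.2 the imbalance, and Section 5.3 the variance of $M_t$. We fix $T\le D$ and $\lambda\ge1$. In this section, *with high probability* means with probability at least $1-Ce^{-\lambda}$.

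### 5.1 Properties of the Empirical Allocation

The next two lemmas avoid any dependence on $N$ by weighting the contribution of machine $i$ with $b_i$.

**Lemma 3.** *With high probability, $\max_{t\le T}J_t\le C(\lambda+\sqrt\Lambda)$.*

*Proof.* Fix $t$, and let $m_i=\mu_it$ and $\delta_i=L_{t,i}-m_i$. Write a minimizer of the last expression in (1) for $L=L_t$ as $b+z$. Since $\sum_ib_im_iz_i=ht\sum_iz_i=0$, we have
$$
J_t=\sum_i\big(-2b_iz_i\delta_i-z_i^2L_{t,i}\big).
$$
The $i$-th term is at most $2b_i|\delta_i|$, which is at most $4b_i\delta_i^2/m_i$ when $|\delta_i|>m_i/2$. When $|\delta_i|\le m_i/2$, maximizing over $z_i$ bounds the term by $b_i^2\delta_i^2/L_{t,i}\le2b_i\delta_i^2/m_i$. Hence
$$
J_t\le4\sum_ib_i\min\{\delta_i^2/m_i,\,|\delta_i|\}.
$$

For an integer $n$, let $\delta_i^*=\max_{t\le n}|L_{t,i}-\mu_it|$ and $\psi_i=\min\{(\delta_i^*)^2/(\mu_in),\delta_i^*\}$. Inequality (A.2) gives $\mathbb P(\psi_i>x)\le2e^{-x/4}$, and thus $\mathbb Ee^{\psi_i/8}\le3$. For $n/2<t\le n$ we have $J_t\le8\sum_ib_i\psi_i$. Jensen's inequality then yields
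$$
\mathbb E\exp\Big(\max_{n/2<t\le n}J_t/64\Big)\le3.
$$
At most $C\Lambda$ such intervals cover the rounds $1/h<t\le T$. Markov's inequality and a union bound prove the claim for these rounds, since $\log(C\Lambda)\le C\sqrt\Lambda$.

For $t\le1/h$, we use $J_t\le\sum_ib_i^2L_{t,i}$. This sum has increments in $[0,1]$ with conditional mean $h$. By (A.1) with $\eta=1$, it is at most $2+\lambda$ with high probability. ∎

We measure the error of the empirical allocation by $\chi_t^2=\sum_i(\beta_{t,i}-b_i)^2/b_i$. Let $t_0=\lceil512\lambda/h\rceil$. Call round $t$ *good* if $t\ge t_0$ and
$$
\tfrac34\mu_it\le L_{t-1,i}+1\le\tfrac32\mu_it\qquad\text{for all }i.
$$
Whether a round is good is predictable. In a good round,
$$
1\le\tfrac34ht\le H_t\le\tfrac32ht\qquad\text{and}\qquad\tfrac12\le\beta_{t,i}/b_i\le2\quad\text{for all }i. \tag{4}
$$
We also define $G_t=\sum_i\beta_{t,i}^2\ell_{t,i}$. By (1), every round satisfies
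$$
0\le H_{t+1}-H_t\le G_t\le1. \tag{5}
$$

**Lemma 4.** *With high probability, all rounds $t\ge t_0$ are good, $H_t\le C(ht+\lambda)$ for all $t$, and $h\sum_{t\le T}\chi_t^2\le C(\lambda+\Lambda)$.*

*Proof.* Let $n=2^kt_0$ with $k\ge1$. All rounds in $[n/2,n]$ are good if $\max_{t\le n}|L_{t,i}-\mu_it|\le\mu_in/16$ for every $i$. By (A.2), this fails for machine $i$ with probability at most
$$
2e^{-\mu_in/1024}\le2e^{-2^{k-1}\lambda/b_i}\le2b_ie^{-2^{k-1}\lambda}.
$$
The last step uses $e^{-x/b_i}\le b_ie^{-x}$ for $x\ge1$. Summing over $i$ and $k$ proves the first claim. The second follows from (4) and the monotonicity of $H_t$.

For the third claim, the definition of $H_t$ gives
$$
H_{t+1}-H_t=\sum_i\beta_{t,i}\beta_{t+1,i}\ell_{t,i}.
$$
Since $L_{t-1,i}+1\ge\max\{1,H_t\}\ge(1+H_{t+1})/3$, we also have
$$
\frac{\beta_{t,i}}{\beta_{t+1,i}}\le1+\frac1{L_{t-1,i}+1}\le1+\frac3{1+H_{t+1}}.
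$$
Combining the two displays and summing over $t$ shows that $\sum_{t\le T}G_t\le H_{T+1}+3\log(1+H_{T+1})$. By (1), $H_{T+1}\le1+\sum_ib_i^2L_{T,i}$. The variables $X_t=\sum_i(\beta_{t,i}^2-b_i^2)\ell_{t,i}$ therefore satisfy
$$
\sum_{t\le T}X_t\le1+3\log(1+H_{T+1}).
$$
We have $|X_t|\le1$ and $\mathbb E_tX_t=h\chi_t^2$. Cauchy–Schwarz with weights $\beta_{t,i}+b_i$ gives $X_t^2\le4\sum_i(\beta_{t,i}-b_i)^2\ell_{t,i}$, so $\mathbb E_tX_t^2\le4h\chi_t^2$. Applying (A.1) to $-X_t$ with $\eta=1/8$ yields $h\sum_{t\le T}\chi_t^2\le2\sum_{t\le T}X_t+16\lambda$ with high probability. The second claim bounds $H_{T+1}$ and completes the proof. ∎

### 5.2 The Imbalance

The makespan can grow only through a machine that is close to the least loaded one. This gives a deterministic bound in every round and a sharper bound at the deadline.

**Lemma 5.** *In every round,*
$$
I_t\le\max_iy_{t,i}-\min_iy_{t,i}\le1+2\max_{s\le t}R_s. \tag{6}
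$$
*If $T=D$, then $I_T\le C\lambda$ with high probability.*

*Proof.* Assume that $y_t\ne0$, since otherwise there is nothing to prove. Let $s\le t$ be the last round in which the makespan increased, and let machine $j$ attain the new maximum. Then $\alpha_{s,j}>0$. If round $s$ was greedy, then $j$ was a least loaded machine. If it was regular, then $y_{s-1,j}<u_s+R_s\le\min_iy_{s-1,i}+2R_s$. In both cases,
$$
\max_iy_{t,i}\le\min_iy_{s-1,i}+2R_s+1. \tag{7}
$$
This implies (6), because the totals never decrease.

Now let $t=T=D$, and write $Y_t=b^\top y_t$ and $x_s=h(T-s+1)$. Inequality (7) gives
$$
I_T\le\max_{s\le T}\big\{1+2R_s-(Y_T-Y_{s-1})\big\}.
$$
On the event of Lemma 4,
$$
R_s^2\le C\big(1+(hT+\lambda)(T-s)/T\big)\le C(x_s+\lambda).
$$
The increments of $Y$ lie in $[0,1]$ and have conditional mean $h$, whatever the allocation. For each integer $1\le k\le hT$, let $s_k$ be the largest $s$ with $x_s\ge k$. Apply (A.1) to the negated increments from round $s_k$ on, with $\eta=1/2$ and with $\lambda+k/8$ in place of $\lambda$. A union bound shows that, with high probability, $Y_T-Y_{s_k-1}\ge k/4-2\lambda$ for all $k$.

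Taking $k=\lfloor x_s\rfloor$ gives $Y_T-Y_{s-1}\ge(x_s-1)/4-2\lambda$ for every $s$, and this inequality is trivial when $x_s<1$. We conclude that
$$
I_T\le\max_{x\ge0}\big\{C\sqrt{x+\lambda}-x/4\big\}+2\lambda+2\le C\lambda.\qquad∎
$$

### 5.3 The Cost of Steering

The next proposition is the main step. By (3), it bounds the variance of $M_T$.

**Proposition 6.** *With high probability,*
$$
h\sum_{t\le T}\|\alpha_t-b\|_2^2\le C\big(\lambda+\Lambda+\sqrt{\tau/\kappa}\big).
$$

*Proof.* We first bound the change of a potential in one round. We then show that its expected decrease pays for the steering, and we finally sum over the rounds.

Define the potential
$$
\Phi_t=\min_u\sum_i\beta_{t,i}F_{R_t}(y_{t-1,i}-u)\ge0.
$$
The condition in step 3 of Algorithm 1 is the first-order condition of this convex problem, so $u_t$ is a minimizer. Define the *effort* as $\omega_t=\sum_i\beta_{t,i}f_{R_t}(y_{t-1,i}-u_t)^2$ in a regular round and as $\omega_t=1$ in a greedy round.

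For the first step, fix a good round $t\le T$. We drop the index $t$ and mark quantities of round $t+1$ with a prime. Let
$$
d_i=y_{t-1,i}-u,\qquad f_i=f_R(d_i),\qquad g_i=\alpha_i\ell_i,\qquad r_i=\beta_i/b_i\in[\tfrac12,2].
$$
In both kinds of rounds, $\sum_i\beta_if_i=0$ and $\sum_i\beta_i|f_i|\le\sqrt\omega$. By (5), $\beta_i'\le(1+G/H)\beta_i$. Keeping the level $u$ therefore gives
$$
\Phi'\le(1+G/H)\,\Sigma,\qquad\text{where }\Sigma=\sum_i\beta_iF_{R'}(d_i+g_i).
$$

Because $H'\ge H$, the quantity $\varepsilon^{-2}$ decreases in this round by at most $H/D\le2h$. Hence $R'\ge R-\Delta$ with $\Delta=64h\varepsilon\le32$. Lemma 11 in Appendix B and $g_i^2\le g_i$ yield
$$
\Sigma\le\Phi+P+3\Delta(\sqrt\omega+\varepsilon),\qquad\text{where }P=\sum_i\beta_ig_i\Big(f_i+\frac{f_i^2+\varepsilon^2}{16}\Big).
$$
We need a second bound on $\Sigma$ for the term $(G/H)\Sigma$. By (6), $H\ge1$ and $\varepsilon\ge(1+H)^{-1/2}$,
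$$
|d_i+g_i|\le2+64\sqrt{1+H}\le CH\varepsilon.
$$
Since $F_{R'}(x)\le|x|\,|f_{R'}(x)|$, Lemma 11 gives $\Sigma\le CH\varepsilon(\sqrt\omega+\varepsilon)$. Altogether, for an absolute constant $C_1$,
$$
\Phi'-\Phi\le Z:=P+C_1(h+G)\,\varepsilon(\sqrt\omega+\varepsilon). \tag{8}
$$

For the second step, note that $\mathbb E_t[\beta_ig_i]=hr_i\alpha_i$ and $\mathbb E_tG=h\sum_i\beta_ir_i\le2h$. Both kinds of rounds satisfy
$$
\sum_ir_i\alpha_if_i^2\le4\omega\qquad\text{and}\qquad\sum_ir_i\alpha_i\le2. \tag{9}
$$
In a regular round, $\alpha_i=\beta_i(1-f_i)$. Cauchy–Schwarz and $\sum_i\beta_i(r_i-1)^2\le2\chi^2$ then give
$$
\sum_ir_i\alpha_if_i=\sum_i(r_i-1)\beta_if_i-\sum_ir_i\beta_if_i^2\le\sqrt{2\omega}\,\chi-\omega/2.
$$
In a greedy round, the chosen machine has $f_i=-1$, so the same upper bound holds. Thus
$$
\mathbb E_tP\le h\big(-\omega/4+\sqrt{2\omega}\,\chi+\varepsilon^2/8\big).
$$
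Jensen's inequality with weights $\beta$ gives $P^2\le8\sum_i\beta_ig_i(f_i^2+\varepsilon^2)$, and (9) bounds the conditional mean of this sum. Also, $\mathbb E_t(h+G)^2\le6h$. Applying the arithmetic–geometric mean inequality to the products $\sqrt\omega\,\chi$ and $\sqrt\omega\,\varepsilon$, we obtain
$$
|Z|\le C,\qquad\mathbb E_tZ\le-h\omega/8+Ch(\chi^2+\varepsilon^2),\qquad\mathbb E_tZ^2\le Ch(\omega+\varepsilon^2). \tag{10}
$$

For the third step, the rounds before $t_0$ contribute at most $2ht_0\le C\lambda$ to the sum in the proposition. We may thus assume that $t_0\le T$. Set $Z_t=0$ in rounds that are not good, and apply (A.1) with a sufficiently small absolute constant $\eta$. Together with Lemma 4, (8) and (10), this shows that with high probability
$$
0\le\Phi_{T+1}\le\Phi_{t_0}-\frac h{16}\sum_{t=t_0}^T\omega_t+Ch\sum_{t=t_0}^T(\chi_t^2+\varepsilon_t^2)+C\lambda.
$$
Here $\Phi_{t_0}\le C\sqrt\lambda$ by (6) and $F_R(d)\le|d|$. Lemma 4 bounds the sum of the $\chi_t^2$. By (4) and $D\ge T$,
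$$
h\sum_{t=t_0}^T\varepsilon_t^2\le\sum_{t=1}^T\Big(\frac h{1+h\min\{t,T-t\}/4}+\frac h{\sqrt{\kappa ht/2}}\Big)\le C\big(\Lambda+\sqrt{\tau/\kappa}\big).
$$
Hence $h\sum_{t=t_0}^T\omega_t\le C(\lambda+\Lambda+\sqrt{\tau/\kappa})$. The result follows from $\|\alpha_t-\beta_t\|_2^2\le2\omega_t$ and $\|\beta_t-b\|_2^2\le\chi_t^2$. ∎

*Proof of Theorem 1.* Let $v=\lambda+\Lambda+\sqrt{\tau/\kappa}$. Apply (A.1) to the increments of $M$ with $\eta=\sqrt{\lambda/v}\le1$. By (3) and Proposition 6, $\max_{t\le T}M_t\le C\sqrt{\lambda v}$ with high probability. Lemma 3 bounds $J_t$. Lemma 4 and (6) give
$$
\max_{t\le T}I_t\le C\min\big\{\tau+\lambda,\sqrt{\kappa(\tau+\lambda)}\big\}^{1/2}\le C\big(\sqrt\lambda+(\kappa\tau)^{1/4}\big),
$$
and Lemma 5 gives $I_T\le C\lambda$ when $T=D$. Substituting into (2) proves both bounds with probability at least $1-Ce^{-\lambda}$. Replacing $\lambda$ by $\lambda+\log C$ changes only the constants. ∎

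## 6 Bounding the Regret: Lower Bounds

We now show that the rates in Table 1 cannot be improved. One distribution serves for all horizons. Let $\rho=1/N$. Machine 1 receives independent Bernoulli loads $x_t$ with mean $\rho$, and every other machine receives the constant load $1-\rho$.

**Theorem 7.** *Let $\tau\ge C$. On this distribution, every algorithm satisfies the following bounds, even if it is randomized and knows both the distribution and $T$.*

1. $\mathbb E\,\mathrm{Reg}_T^+\ge c\sqrt{\log\tau}$.
2. $\mathbb E\,\mathrm{Reg}_T^+\cdot\max_{t\le T}\mathbb E\,\mathrm{Reg}_t^+\ge c\sqrt\tau$. *In particular,* $\max_{t\le T}\mathbb E\,\mathrm{Reg}_t^+\ge c\tau^{1/4}$.
3. $\mathbb P\big(\max_{t\le T}\mathrm{Reg}_t>c(\lambda\tau)^{1/4}\big)>e^{-\lambda}$ *for all* $2\le\lambda\le\tau^{1/3}$.
4. $\mathbb P(\mathrm{Reg}_T>c\log\tau)>\tau^{-2}$.

In the range of part 3, we have $\lambda\le(\lambda\tau)^{1/4}$, so this part matches part 3 of Corollary 2. Parts 1 and 2 match the trade-off in part 4 of that corollary. If an algorithm does not know the horizon, then part 2 applies to it for every large $T$. It follows that $\mathbb E\,\mathrm{Reg}_t^+\ge c(t/N)^{1/4}$ for infinitely many $t$.

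Section 6.1 shows that balancing the machines requires a minimum amount of steering. Sections 6.2 and 6.3 convert this steering into regret.

### 6.1 The Minimum Amount of Steering

Let $\sigma^2=\rho(1-\rho)$, so that $\rho/2\le\sigma^2\le\min\{\rho,1/4\}$. Write $a_t=4\alpha_{t,1}-2\in[-2,2]$, and define
$$
S_t=\sum_{s\le t}a_s(x_s-\rho),\qquad U_t=\sum_{s\le t}(x_s-\rho+\rho a_s),\qquad V_t=\sigma^2\sum_{s\le t}a_s^2.
$$
Then $S$ is a martingale with predictable variance $V$, and $U$ is a random walk that the learner steers.

**Lemma 8.** *Every realization satisfies $S_t\le8\,\mathrm{Reg}_t$ and $|U_t|\le4\,\mathrm{Reg}_t+S_t^-$.*

*Proof.* The average total of machines $2,\dots,N$ is $\bar y=\rho\sum_{s\le t}(1-\alpha_{s,1})$. Direct substitution gives
$$
4(y_{t,1}+\bar y)=2(L_{t,1}+\rho t)+S_t\qquad\text{and}\qquad4(y_{t,1}-\bar y)=S_t+2U_t.
$$
The makespan is at least $\max\{y_{t,1},\bar y\}$, while
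$$
H(L_t)=\frac{L_{t,1}\,\rho t}{L_{t,1}+\rho t}\le\frac{L_{t,1}+\rho t}4.
$$
Hence $8\,\mathrm{Reg}_t\ge S_t+|S_t+2U_t|$, which implies both claims. ∎

We state the next lemma for slightly biased loads, because Section 6.3 applies it after a change of measure. Define $\Gamma(z)=\log(1+z)/144-65$, and let $z_0$ be the absolute constant with $\Gamma(z_0)=1$.

**Lemma 9.** *Suppose that $x_t$ is conditionally Bernoulli with mean $p_t=\rho+\theta_t\sigma^2a_t$, where $\theta_t\in[0,1/4]$ is predictable. Fix $K\ge1$ and $m$ consecutive blocks of $n$ rounds each. The following holds with probability at least $0.9$: if $|U|\le K$ at the end of every block, then $V$ increases over these blocks by at least $m\,\Gamma(\sigma^2n/K^2)$.*

*Proof.* Write $U_t=U_{t-1}+\gamma_t+\xi_t$ with $\xi_t=x_t-p_t$. The predictable part satisfies $|\gamma_t|\le3\sigma^2|a_t|\le3/2$. Since $|p_t-\rho|\le\sigma^2/2$, the conditional variance $v_t=p_t(1-p_t)$ lies in $[\sigma^2/2,2\sigma^2]$.

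Consider a block that ends in round $t^*$, and let $s_t=K^2+\sigma^2(t^*-t)\ge1$ for $t^*-n\le t\le t^*$. The identity $\xi_t^2=v_t+(1-2p_t)\xi_t$ gives
$$
\frac{U_t^2}{s_t}-\frac{U_{t-1}^2}{s_{t-1}}=\zeta_t+\frac{\sigma^2U_{t-1}^2}{s_ts_{t-1}}+\frac{2U_{t-1}\gamma_t+\gamma_t^2+v_t}{s_t},
$$
where $\zeta_t=(2U_{t-1}+2\gamma_t+1-2p_t)\xi_t/s_t$. This is a martingale difference with
$$
\mathbb E_t\zeta_t^2\le16\sigma^2(U_{t-1}^2+4)/s_t^2.
$$
We have $s_{t-1}\le2s_t$ and $6|U_{t-1}a_t|/s_t\le U_{t-1}^2/(4s_t^2)+36a_t^2$. Therefore,
$$
\begin{aligned}
\frac{U_t^2}{s_t}-\frac{U_{t-1}^2}{s_{t-1}}&\ge\zeta_t+\sigma^2\Big(\frac{U_{t-1}^2}{4s_t^2}+\frac1{2s_t}-36a_t^2\Big)\\
&\ge\zeta_t+\frac{\mathbb E_t\zeta_t^2}{256}+\frac{\sigma^2}{4s_t}-36\sigma^2a_t^2.
\end{aligned}
$$

If $|U_{t^*}|\le K$, then the left-hand side sums to at most one over the block. The terms $\sigma^2/s_t$ sum to at least $\log(1+\sigma^2n/K^2)$. By (A.3), with probability at least $0.9$, the terms $\zeta_t+\mathbb E_t\zeta_t^2/256$ sum to at least $-2304$ over all blocks together. On this event, the premise of the lemma implies that the increase $\Delta V$ satisfies
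$$
36\,\Delta V\ge\frac m4\log(1+\sigma^2n/K^2)-m-2304.
$$
The claim follows since $m+2304\le36\cdot65\,m$. ∎

### 6.2 Bounds in Expectation

A martingale with a small expected positive part is unlikely to accumulate much variance. We compare this limit with the steering required by Lemma 9.

*Proof of Theorem 7, parts 1 and 2.* Let $B=1+\mathbb E\,\mathrm{Reg}_T^+$ and $A=1+\max_{t\le T}\mathbb E\,\mathrm{Reg}_t^+$. Since $\mathbb ES_t^-=\mathbb ES_t^+$, Lemma 8 gives
$$
\mathbb E|S_T|\le16B,\qquad\mathbb E|U_T|\le12B,\qquad\mathbb E|U_t|\le12A\quad\text{for all }t\le T.
$$
Let $\nu$ be the first round with $|S_t|>160B$, or $T$ if there is none. By Doob's inequality, such a round exists with probability at most $0.1$. Moreover, $\mathbb EV_\nu=\mathbb ES_\nu^2\le(162B)^2$. Markov's inequality thus gives
$$
\mathbb P(V_T\le CB^2)\ge0.8. \tag{11}
$$

For part 1, apply Lemma 9 with $\theta_t=0$, $K=120B$ and one block of length $T$. The event $|U_T|\le K$ has probability at least $0.9$. It therefore intersects the events of Lemma 9 and (11), and we obtain $\Gamma(\sigma^2T/K^2)\le CB^2$. Since $\sigma^2T\ge\tau/2$ and $B\ge1$, this implies $\tau\le e^{CB^2}$. Hence $B\ge c\sqrt{\log\tau}$.

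For part 2, let $K=120A$, $n=\lceil z_0K^2/\sigma^2\rceil\le CA^2N$ and $m=\lfloor T/n\rfloor$. If $m=0$, then $\tau\le CA^2$ and thus $AB\ge c\sqrt\tau$. Otherwise, apply Lemma 9 to each of the $m$ blocks separately. In each block, $V$ increases by at least one with probability at least $0.8$. Markov's inequality, applied to the number of remaining blocks, gives $\mathbb P(V_T\ge m/2)\ge0.6$. By (11), $m\le CB^2$. Since $m\ge T/(2n)\ge c\tau/A^2$, we again obtain $AB\ge c\sqrt\tau$.

For $\tau\ge C$, we have $A\ge B\ge2$. Removing the added ones from $A$ and $B$ then changes only the constants. ∎

### 6.3 Bounds at High Confidence

To obtain tail bounds, we bias the loads against the direction in which the learner steers. Steering then increases $S$ on average, and the bias costs little relative entropy.

**Lemma 10.** *Let $K\ge4$, let $m,n\ge1$ be integers with $mn\le T$, and suppose that $q:=m\,\Gamma(\sigma^2n/(100K^2))\ge40K$. Then the event*
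$$
\mathcal E=\Big\{\max_{t\le T}S_t>K-2\Big\}\cup\Big\{\max_{1\le k\le m}\mathrm{Reg}_{kn}>K/4\Big\}
$$
*has probability at least $\exp(-1-15K^2/q)$.*

*Proof.* Let $\nu$ be the first round with $S_t>K-2$, or $T$ if there is none. Set $\theta=10K/q\le1/4$. Let $\mathbb P'$ be the law in Lemma 9 with $\theta_t=\theta$ for $t\le\nu$ and $\theta_t=0$ afterwards.

Under $\mathbb P'$, the process $S-\theta V$ stopped at $\nu$ is a martingale. Since $S_{t\wedge\nu}\le K$, we have $\theta\,\mathbb E'V_\nu\le K$, and hence $\mathbb P'(V_\nu\ge q)\le0.1$. The process $K-S_{t\wedge\nu}$ is a nonnegative supermartingale, so $\mathbb P'(\min_tS_{t\wedge\nu}\le-9K)\le0.1$.

Suppose that neither of these two events occurs, and that $\mathcal E$ does not occur either. Then $\nu=T$ and $V_T<q$, while Lemma 8 gives $|U_{kn}|\le10K$ for all $k\le m$. By Lemma 9, this has $\mathbb P'$-probability at most $0.1$. Thus $\mathbb P'(\mathcal E)\ge0.7$.

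The chain rule and the $\chi^2$ bound on relative entropy give
$$
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P)\le\mathbb E'\sum_{t\le\nu}\frac{(p_t-\rho)^2}{\sigma^2}=\theta^2\,\mathbb E'V_\nu\le\frac{10K^2}q.
$$
By the data processing inequality, the left-hand side is at least $0.7\log(1/\mathbb P(\mathcal E))-\log2$. Rearranging proves the lemma. ∎

*Proof of Theorem 7, parts 3 and 4.* For part 3, let $K=c_1(\lambda\tau)^{1/4}$ for a small absolute constant $c_1$. Then $K^3\le c_1^3\tau$, and $K\ge4$ once $\tau\ge C$. Choose $n=\lceil100z_0K^2/\sigma^2\rceil$ and $m=\lfloor T/n\rfloor$. For small $c_1$, we have $m\ge1$ and $q\ge m\ge c\tau/K^2$, where $c$ does not depend on $c_1$. Decreasing $c_1$ further ensures that $q\ge40K$ and $15K^2/q<\lambda/2$. Lemma 10 then gives $\mathbb P(\mathcal E)>e^{-\lambda}$. On $\mathcal E$, Lemma 8 shows that $\max_{t\le T}\mathrm{Reg}_t>K/16$.

For part 4, choose $m=1$, $n=T$ and $K=(\log\tau)/8000$. For $\tau\ge C$, we have $K\ge6$ and $q\ge(\log\tau)/200=40K$. Lemma 10 gives $\mathbb P(\mathcal E)\ge e^{-1-K}$.

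Let $\delta=\mathbb P(\mathrm{Reg}_T>K/16)$. Condition on the history up to the first round in which $S$ exceeds $K-2$. The remaining change of $S$ up to round $T$ has mean zero and variance at most $4\tau$. By Cantelli's inequality, it exceeds $-1$ with probability at least $1/(1+4\tau)$. In that case $S_T>K-3\ge K/2$, and so $\mathrm{Reg}_T>K/16$. It follows that $\mathbb P(\mathcal E)\le(1+4\tau)\delta+\delta$. For $\tau\ge C$, we conclude that
$$
\delta\ge\frac{e^{-1}\tau^{-1/8000}}{2+4\tau}>\tau^{-2}.\qquad∎
$$

## 7 Conclusion

We determined the minimax makespan regret for stochastic loads in both the number of rounds and the number of machines. Its expected positive part is of order $\sqrt{\log(T/N)}$ at a known deadline and of order $(T/N)^{1/4}$ over all rounds. Both rates, and the trade-off between them, come from the variance that a learner must accept in order to keep the machines balanced.

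Some questions remain. Our tail bound at the deadline is shown to be optimal in expectation and at failure probability $\tau^{-2}$, but not at every confidence level. We also did not treat $\ell_p$ costs with finite $p$, or feedback that reveals only part of the load vector.

## Appendix A: Martingale Inequalities

We use three standard inequalities. The first is a form of the inequality of Freedman (1975). Let $Z_t$ be adapted, and let $\eta,\lambda>0$ be constants with $\eta|Z_t|\le1$. With probability at least $1-e^{-\lambda}$,
$$
\sum_{t\le n}Z_t\le\sum_{t\le n}\mathbb E_tZ_t+\eta\sum_{t\le n}\mathbb E_tZ_t^2+\frac\lambda\eta\qquad\text{for all }n. \tag{A.1}
$$
Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so $\exp\sum_{t\le n}(\eta Z_t-\eta\,\mathbb E_tZ_t-\eta^2\,\mathbb E_tZ_t^2)$ is a nonnegative supermartingale. The maximal inequality gives (A.1).

For the second, apply (A.1) to $\pm\ell_{t,i}$ with $\eta=\min\{1,x/(2\mu_in)\}$ and $\lambda=\eta x/2$. This gives, for $x>0$,
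$$
\mathbb P\Big(\max_{t\le n}|L_{t,i}-\mu_it|>x\Big)\le2\exp\Big(-\frac14\min\Big\{\frac{x^2}{\mu_in},x\Big\}\Big). \tag{A.2}
$$

The third is due to Dubins and Savage (1965). For square-integrable martingale differences $\zeta_t$ and constants $\eta,x>0$,
$$
\mathbb P\Big(\exists n:\ \sum_{t\le n}\big(\zeta_t+\eta\,\mathbb E_t\zeta_t^2\big)\le-x\Big)\le\frac1{1+\eta x}. \tag{A.3}
$$

## Appendix B: Properties of the Feedback Function

The following lemma bounds the change of $F_R$ when a machine receives load and when the corridor narrows.

**Lemma 11.** *Let $R,R'\ge32$ with $R'\ge R-\Delta$ and $0\le\Delta\le32$. Let $\varepsilon=32/R$, $d\in\mathbb R$ and $|g|\le1$. Then*
$$
\begin{aligned}
F_R(d+g)&\le F_R(d)+f_R(d)\,g+\big(f_R(d)^2+\varepsilon^2\big)g^2/16,\\
|f_{R'}(d+g)|&\le3\big(|f_R(d)|+\varepsilon\big),\\
F_{R'}(d+g)&\le F_R(d+g)+3\Delta\big(|f_R(d)|+\varepsilon\big).
\end{aligned}
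$$

*Proof.* Let $\varphi=|f_R|+\varepsilon$. For $|x|<R$, direct calculation gives
$$
\varphi(x)=\frac{\varepsilon(32+R)}{32+R-|x|},\qquad f_R'(x)=\frac{\varphi(x)}{32+R-|x|}=\frac{\varphi(x)^2}{\varepsilon(32+R)}.
$$
For $|x|>R$, the derivative is zero. Hence $f_R'\le\min\{\varphi,\varphi^2\}/32$ almost everywhere, and $\log\varphi$ is $1/32$-Lipschitz. The Taylor remainder in the first inequality is thus at most $e^{1/16}\varphi(d)^2g^2/64$. The inequality follows from $\varphi^2\le2(f_R^2+\varepsilon^2)$.

Both $|f_R|$ and $F_R$ are nonincreasing in $R$. For the other two inequalities, we may therefore assume that $R'=R-\Delta$, after decreasing $R'$ or $\Delta$ if necessary. We claim that
$$
f_{R'}(x)\le f_R(x+\Delta)\qquad\text{for all }x\ge0.
$$
For $x\ge R'$, both sides equal one. For $x<R'$, the second factors in their definitions coincide, and $x/R'\le(x+\Delta)/R$.

Now let $x=|d+g|$. Then
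$$
f_R(x+\Delta)\le\varphi(|d|+33)\le e^{33/32}\varphi(d)\le3\varphi(d),
$$
which proves the second inequality. Integrating the claim gives $F_{R'}(x)\le F_R(x+\Delta)\le F_R(x)+\Delta f_R(x+\Delta)$, which proves the third. ∎
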